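# On the Optimality of $C_p$ Tuning for SVR under Gaussian and Non-Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $C_p$ statistic of Support Vector Regression (SVR) charges twice the noise variance for each marginal support vector. This paper asks whether minimizing it is as good as the best tuning chosen in hindsight. Under Gaussian noise, an oracle inequality with leading constant arbitrarily close to one is proved for every positive definite kernel, design and regression function. It holds jointly over a continuum of values of $C$, $\varepsilon$ and the kernel parameters. For every other symmetric noise with continuous density and finite variance, both $C_p$ and GCV can be inconsistent. The remedy is to weight each marginal vector by the Stein kernel of the noise. The weights can be estimated from the data, and under a condition on the kernel spectrum the resulting criterion is asymptotically optimal without knowledge of the noise law. The proofs rest on an exact exponential identity for the optimism of SVR.

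**Keywords:** support vector machines, degrees of freedom, model selection, oracle inequalities, Stein kernel

## 1. Introduction

The accuracy of SVR (Vapnik, 1995) depends on the regularization constant $C$, the tube width $\varepsilon$ and the kernel. For linear smoothers the corresponding tuning problem is well understood. The $C_p$ statistic of Mallows (1973) selects a fit whose loss is $1+o(1)$ times the smallest available one (Li, 1986, 1987), and finite-sample bounds are known (Kneip, 1994).

Dinuzzo et al. (2007) and Gunter and Zhu (2007) showed that the degrees of freedom of SVR equal the number of marginal support vectors. Koenker et al. (1994) had used a similar count for quantile splines. On this basis Gunter and Zhu proposed a GCV score, and Dinuzzo et al. proposed a $C_p$ statistic. The latter is unbiased under Gaussian noise, and in their experiments it nearly matched the best possible tuning. For other noise laws they justified it by assuming that the marginal set does not depend on the noise, which they noted is generally false. Two questions remained: whether the tuning is in fact optimal, and what should be done under the non-Gaussian noise for which SVR is intended.

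The theory of tuning by the unbiased risk estimate of Stein (1981) does not settle these questions. It covers soft thresholding (Donoho and Johnstone, 1995) and the Lasso with Gaussian design (Miolane and Montanari, 2021). Bellec and Shen (2022) analyze a related criterion for smooth robust losses, again with Gaussian design.

The closest work is that of Bellec and Zhang (2021). They compute the mean squared error of Stein's estimate and deduce oracle inequalities for finitely many Lipschitz estimators under Gaussian noise. Second moments do not control a continuum of discontinuous scores, however, and the Lipschitz constant of SVR can grow with the sample size. Fathi et al. (2022) use Stein kernels to identify non-Gaussian problems in which the Gaussian formula remains approximately valid. In parametric robust regression, it is known that the appropriate penalty depends on the noise law (Burman and Nolan, 1995).

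The present paper makes three contributions.

1. Under Gaussian noise, $C_p$ tuning attains $1+\delta$ times the best total squared error on $\ell$ observations, up to a remainder of order $\ell^{1/3}\log^{2/3}\ell$ (Theorem 4). The exponent $1/3$ is sharp for general kernels. For kernels with regular spectrum, the remainder drops to as little as $\log \ell$.
2. Among symmetric noise laws with continuous density and finite variance, only the Gaussian law admits such a guarantee (Proposition 3).
3. For kernels with regular spectrum, a weighted $C_p$ statistic is asymptotically optimal under an unknown noise law (Theorem 5 and Proposition 1). It requires one SVR fit per parameter value. This is the main result, and it is the counterpart for SVR of Li's theorems.

Section 2 fixes the notation. Section 3 proves the exponential identity, makes it uniform in the parameters, and compares the degrees of freedom with the loss. Section 4 derives the tuning results, and Section 5 gives examples that delimit them. Section 6 concludes. One proof is deferred to Appendix A.

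## 2. Preliminaries

The inputs $\mathbf x_1,\dots,\mathbf x_\ell$ are fixed and $y=y^0+v$, where $y_i^0=f^0(\mathbf x_i)$. The errors $v_i$ are independent, with zero mean and densities $p_i$. The Gram matrix $\mathbf K$ is positive definite, and $G:=C\mathbf K$. With $V_\varepsilon(r)=(|r|-\varepsilon)_+$, the vector of SVR predictions is

$$\hat y=\arg\min_{g\in\mathbb R^\ell}\ \sum_{i}V_\varepsilon(y_i-g_i)+\tfrac12 g^TG^{-1}g. \tag{1}$$

Let $r=y-\hat y$, and let $s$ be the coefficient vector divided by $C$. The quantitative representer theorem reads

$$\hat y=Gs,\qquad s_i\in\partial V_\varepsilon(r_i). \tag{2}$$

Equivalently,

$$s=\arg\min_{s\in[-1,1]^\ell}\ \tfrac12 s^TGs-y^Ts+\varepsilon\|s\|_1. \tag{3}$$

The marginal set is $I_M=\{i:0<|s_i|<1\}$, and $m=\#I_M$. On $I_M$ one has $r_i=\varepsilon\,\mathrm{sign}(s_i)$. The estimation error and the *loss* are

$$u=\hat y-y^0,\qquad L=\|u\|^2 .$$

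A *tuning family* is a map $\theta\mapsto(G_\theta,\varepsilon_\theta)$ on a compact set $\Theta\subset[0,1]^k$, with $G_\theta$ positive definite, $\varepsilon_\theta\ge0$ and

$$\|G_\theta\|\le\Lambda,\qquad \|G_\theta-G_{\theta'}\|+|\varepsilon_\theta-\varepsilon_{\theta'}|\le\Lambda\|\theta-\theta'\|_\infty .$$

Only $\log\Lambda$ will matter. For a bounded kernel, the range $\ell^{-a}\le C\le \ell^{a}$, $0\le\varepsilon\le\bar\varepsilon$ gives $k=2$ and $\Lambda=\ell^{O(1)}$. Tuning a bandwidth as well gives $k=3$. The benchmark is the best loss for the data at hand,

$$L^*=\min_{\theta\in\Theta}L(\theta).$$

For an index set $J$ and $\zeta\in\{-1,0,1\}^J$, define the *frozen fit* $\hat y^{J,\zeta}=Gs^{J,\zeta}$, where $s^{J,\zeta}$ solves (3) under the constraint $s_J=\zeta$. The frozen fit does not depend on $y_J$, and it equals $\hat y$ whenever $s_J=\zeta$.

**Lemma 1** *The map $y\mapsto s$ is Lipschitz. Moreover, for all $y$, $\zeta$ and $J$, including $J=\emptyset$,*

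$$\|\hat y_\theta^{J,\zeta}-\hat y_{\theta'}^{J,\zeta}\|+|\varepsilon_\theta-\varepsilon_{\theta'}|\le4\Lambda\sqrt{\ell\,\|\theta-\theta'\|_\infty}.$$

**Proof.** Let $s$ and $s'$ solve the frozen problem for $(G,\varepsilon,y)$ and $(G',\varepsilon',y')$. Adding the two variational inequalities gives

$$(Gs-G's')^T(s-s')\le (y-y')^T(s-s')+\ell|\varepsilon-\varepsilon'|.$$

The first claim follows by taking $G=G'$ and $\varepsilon=\varepsilon'$. For the second, take $y=y'$ and put $\eta=\Lambda\|\theta-\theta'\|_\infty\le\Lambda$. Then $(s-s')^TG(s-s')\le2\ell\eta$, so $\|Gs-G's'\|\le\sqrt{2\ell\Lambda\eta}+\sqrt\ell\,\eta$. It remains to add $|\varepsilon-\varepsilon'|\le\eta$. ■

The next lemma is the sensitivity formula of Dinuzzo et al. (2007). The subscripts $M$ and $\bar M$ refer to $I_M$ and its complement.

**Lemma 2** *Fix $(G,\varepsilon)$. In a neighborhood of almost every $y$, the set $I_M$ is constant and*

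$$\frac{\partial\hat y}{\partial y}=\begin{pmatrix}I&0\\ G_{\bar MM}G_{MM}^{-1}&0\end{pmatrix}. \tag{4}$$

**Proof.** If $i\notin I_M$ and $|r_i|=\varepsilon$, then $y_i=\hat y_i^{\{i\},\zeta}\pm\varepsilon$ for some $\zeta$. This defines a null set. Near any other $y$, continuity and (2) show that $s_{\bar M}$, $I_M$ and the signs of $s_M$ are constant. Differentiating $(Gs)_M=y_M-\varepsilon\,\mathrm{sign}(s_M)$ gives (4). ■

Let $p$ be a zero-mean density that is continuous and positive on an open interval and vanishes elsewhere. Its *Stein kernel* (Stein, 1986) is defined on that interval by

$$\tau(t)=\frac{\Psi(t)}{p(t)},\qquad \Psi(t)=\int_t^\infty z\,p(z)\,dz .$$

These conditions on $p$ are understood whenever $\tau$ appears. The function $\Psi$ is positive on the interval and tends to zero at its ends. By Fubini's theorem, $\int\tau p=\int\Psi$ equals the variance $\sigma^2$. The Gaussian law has $\tau\equiv\sigma^2$.

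Throughout, $A$ and $c$ denote positive constants that may change from line to line.

## 3. Exponential Identity and Degrees of Freedom

Since $\|r\|^2=\|v\|^2+L-2v^Tu$, tuning amounts to estimating $v^Tu$. This section shows that $v^Tu$ is close to

$$W:=\sum_{i\in I_M}\tau_i(v_i).$$

The equality $E[v^Tu]=E[W]$ follows from Theorem 2 of Dinuzzo et al. (2007). The following result is an exponential version of it.

**Theorem 1** *Assume that $\tau_i\le\bar\tau$ for all $i$. Then, for every $G$, $\varepsilon$, $y^0$ and $t<1/\bar\tau$,*

$$E\Big[\exp\Big(t\,v^Tu-\tfrac12\bar\tau t^2L\Big)\prod_{i\in I_M}\big(1-t\tau_i(v_i)\big)\Big]\le1. \tag{5}$$

*Equality holds when $v\sim N(0,\bar\tau I)$.*

**Proof.** Change variables to $z_i=\int_0^{v_i}d\nu/\tau_i(\nu)$. This maps the interval of $p_i$ onto $\mathbb R$. Indeed, at an infinite endpoint the integral diverges because $\tau_i\le\bar\tau$. At a finite endpoint it diverges because $(\log\Psi_i)'(\nu)=-\nu/\tau_i(\nu)$ and $\Psi_i\to0$.

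The density of $z_i$ is $p_i\tau_i=\Psi_i(v_i)=:e^{-\varphi_i(z_i)}$. Differentiation gives

$$\varphi_i'(z_i)=v_i,\qquad \varphi_i''(z_i)=\tau_i(v_i)\in(0,\bar\tau].$$

Regard $u$ as a function of $z$, and define the Lipschitz map $T(z)=z-t\,u$. Since $u$ is bounded, $T$ is onto by Brouwer's theorem.

To see that $T$ is injective, take two points with the same image and denote differences by $\Delta$. Then $\Delta z=t\Delta\hat y$, and $\Delta y_i=c_i\Delta z_i$ with $c_i\in(0,\bar\tau]$. Hence

$$\Delta r_i=-(1-tc_i)\,\Delta\hat y_i,\qquad 1-tc_i>0 .$$

By (2) and convexity, $\Delta s_i\Delta r_i\ge0$, so $\Delta s_i\Delta\hat y_i\le0$ for every $i$. Summing gives $\Delta s^TG\Delta s\le0$. Therefore $\Delta s=0$ and $\Delta z=0$.

The Jacobian matrix of $T$ is $I-t\,(\partial\hat y/\partial y)\,\mathrm{diag}(\tau_i(v_i))$. By (4) it is block triangular almost everywhere, with determinant $\prod_{i\in I_M}(1-t\tau_i(v_i))>0$. Substituting $T$ in the integral of the density of $z$ yields the exact identity

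$$E\Big[\exp\Big(\sum_i\big(\varphi_i(z_i)-\varphi_i(z_i-tu_i)\big)\Big)\prod_{i\in I_M}\big(1-t\tau_i(v_i)\big)\Big]=1 .$$

Finally, $\varphi_i(z_i)-\varphi_i(z_i-tu_i)\ge tv_iu_i-\bar\tau t^2u_i^2/2$, with equality in the Gaussian case. ■

**Remark 1** *For Gaussian measures, this substitution is the classical one of Ramer (1974); see also Üstünel and Zakai (2000). The variable $z_i$ comes from the moment measure representation of Cordero-Erausquin and Klartag (2015), whose link with Stein kernels is due to Fathi (2019). What SVR contributes is that $T$ is a bijection and that the possibly large block $G_{\bar MM}G_{MM}^{-1}$ drops out of its determinant.*

Since $\log(1-a)\ge-a-a^2$ for $|a|\le1/2$, inequality (5) implies

$$E\exp\big(t(v^Tu-W)-\bar\tau t^2(L+W)\big)\le1,\qquad |t|\le\frac1{2\bar\tau}. \tag{6}$$

To make (6) uniform in $\theta$, the jumps of $I_M(\theta)$ must be controlled. From now on, assume that $p_i\le\bar p$ for all $i$. For a failure probability $\alpha\in(0,1/3]$, put

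$$B=\frac{2\ell(1+\Lambda\bar p)}{\alpha},\qquad X=k\log B .$$

Thus $B\ge6$, $X\ge k$, and typically $X=O(\log\ell)$.

**Lemma 3** *Let $\rho=B^{-11}/\bar p$. There are a deterministic set $\mathcal N\subset\Theta$ with $\#\mathcal N\le e^{25X}$ and a map $\theta\mapsto\theta'\in\mathcal N$ such that $\|\hat y_\theta-\hat y_{\theta'}\|\le\rho$ for all $y$ and $\theta$. With probability at least $1-B^{-2}$, the sets $I_M(\theta)$ and $I_M(\theta')$ differ in at most $6k$ elements for all $\theta$.*

**Proof.** Divide $[0,1]^k$ into at most $(2B^{24})^k\le e^{25X}$ cubes of side at most $B^{-24}$. Choose one point of $\Theta$ in each cube that meets $\Theta$. Since $\Lambda\bar p\sqrt\ell\le B/6$, Lemma 1 gives, for all $J$ and $\zeta$,

$$\|\hat y_\theta^{J,\zeta}-\hat y_{\theta'}^{J,\zeta}\|+|\varepsilon_\theta-\varepsilon_{\theta'}|\le\rho. \tag{7}$$

Call $i$ *nearly marginal at $\theta$* if $i\notin I_M(\theta)$ and $\big||r_i(\theta)|-\varepsilon_\theta\big|\le\rho$. By (7), an index that belongs to exactly one of $I_M(\theta)$ and $I_M(\theta')$ is nearly marginal at the other parameter. It therefore suffices to show that no parameter in $\Theta$ has $3k$ nearly marginal indices.

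Suppose that $J$ is a set of $3k$ such indices at $\theta$, and let $\zeta=s_J(\theta)$. Then $\hat y_\theta=\hat y_\theta^{J,\zeta}$, so (7) gives

$$\big|\,|y_i-(\hat y^{J,\zeta}_{\theta'})_i|-\varepsilon_{\theta'}\big|\le2\rho,\qquad i\in J .$$

The frozen fit does not depend on $y_J$. Hence, for fixed $(J,\zeta,\theta')$, this event has probability at most $(8\rho\bar p)^{3k}$. The union over all $(J,\zeta,\theta')$ has probability at most

$$(2B^{24})^k(24\ell B^{-11})^{3k}\le(128B^{-6})^k\le B^{-2}. \qquad■$$

**Theorem 2** *Assume that $\tau_i\le\bar\tau$ for all $i$, and let $0<\eta\le1$. For every tuning family and every $y^0$, with probability at least $1-\alpha$,*

$$|v^Tu(\theta)-W(\theta)|\le\eta\big(L(\theta)+W(\theta)\big)+\frac{A\bar\tau X}{\eta}\qquad\text{for all }\theta\in\Theta,$$

*where $A$ is an absolute constant.*

**Proof.** Apply Markov's inequality to (6) with $t=\pm\eta/(2\bar\tau)$. Except on an event of probability $2\,\#\mathcal N e^{-27X}\le2B^{-2}$,

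$$|v^Tu-W|\le\frac\eta2(L+W)+\frac{54\bar\tau X}{\eta}\qquad\text{on }\mathcal N. \tag{8}$$

Since $E\|v\|^2\le\ell\bar\tau$, also $\|v\|^2\le\bar\tau B^3$ except with probability $B^{-2}$. Together with Lemma 3, the total failure probability is at most $4B^{-2}\le\alpha$.

A density bounded by $\bar p$ has variance at least $1/(12\bar p^2)$, so $\bar p^{-2}\le12\bar\tau$. Hence $\rho^2\le\bar\tau$ and $\rho\|v\|\le\bar\tau$. It follows that

$$|v^Tu(\theta)-v^Tu(\theta')|\le\bar\tau,\qquad |W(\theta)-W(\theta')|\le6k\bar\tau,\qquad L(\theta')\le2L(\theta)+2\bar\tau .$$

Inserting these bounds in (8) proves the claim. ■

The error in Theorem 2 involves $W$, so the number of marginal vectors must be compared with the loss. Both are governed by the spectrum of $G$. Let $H=G(I+G)^{-1}$ be the hat matrix of ridge regression, and define

$$\Gamma(G)=\min\{\ell,\ \log\det(I+G)\},\qquad d(G)=\mathrm{tr}(H^2).$$

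**Theorem 3** *Fix $G$, $\varepsilon$ and $y^0$.*

*(a) For every index set $J$, $P(J\subset I_M)\le\det(2\bar p\,G_{JJ})$. Consequently, $E[2^m]\le\det(I+2\bar p\,G)$.*

*(b) Assume that $P(v_i>\varepsilon+1)$ and $P(v_i<-\varepsilon-1)$ are at least $\pi_0>0$ for all $i$. Then*

$$P\big(L\le c\,d(G)\big)\le Ae^{-c\,d(G)},$$

*where $A$ and $c$ depend only on $\bar p$ and $\pi_0$.*

**Proof.** For (a), fix the outputs outside $J$. For $\zeta\in\mathbb R^J$, let

$$Q(\zeta)=\min\Big\{\tfrac12s^TGs+\sum_{i\notin J}(\varepsilon|s_i|-y_is_i)\ :\ s_J=\zeta,\ |s_i|\le1\text{ for }i\notin J\Big\}.$$

The function $Q$ is convex, and its gradient is $(Gs)_J$ evaluated at the unique minimizer. Moreover, $Q(\zeta)-\frac12\zeta^TG_{JJ}\zeta$ is a minimum of affine functions, hence concave. Thus $\nabla Q$ is Lipschitz and $0\preceq\nabla^2Q\preceq G_{JJ}$ almost everywhere. By the area formula, $\nabla Q$ maps a unit cube to a set of volume at most $\det G_{JJ}$.

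If $J\subset I_M$, then $y_J=\nabla Q(s_J)+\varepsilon\,\mathrm{sign}(s_J)$. Each of the $2^{\#J}$ sign patterns confines $s_J$ to a unit cube, and the density of $y_J$ is at most $\bar p^{\#J}$. This proves the first bound. The second follows by summing over $J$, because $\det(I+2\bar pG)$ is the sum of the principal minors of $2\bar pG$.

Part (b) is proved in Appendix A. ■

A tuning family is called *$(\kappa,b)$-regular* if

$$\Gamma(G_\theta)\le\kappa\,d(G_\theta)+b\qquad\text{for all }\theta\in\Theta. \tag{9}$$

**Remark 2** *Condition (9) involves only the eigenvalues $\lambda_j$ of the Gram matrices, and it covers both standard types of decay.*

*Suppose that $\lambda_j\asymp\ell j^{-\beta}$ with $\beta>1$. This is the typical behavior of spline kernels; an explicit case is $K(x,x')=\min(x,x')$ with $x_i=i/\ell$, where $\beta=2$. With $n=(C\ell)^{1/\beta}$, comparison with an integral gives $\Gamma\le A\min(\ell,n)$, whereas $d\ge c\min(\ell,\lfloor n\rfloor)$. So (9) holds for all $C>0$ with constant $\kappa$ and $b$.*

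*Suppose instead that $\lambda_j\le A\ell\exp(-cj^\beta)$ with $\beta>0$, as holds for a fixed Gaussian kernel and any design in a bounded set (Belkin, 2018). For $C\le\ell^{O(1)}$ one has $\Gamma=O(\log^{1+1/\beta}\ell)$, so (9) holds with $b$ of this order.*

**Corollary 1** *Let the family be $(\kappa,b)$-regular with $\varepsilon_\theta\le\bar\varepsilon$, and let the assumption of Theorem 3(b) hold for $\bar\varepsilon$. Then, with probability at least $1-\alpha$,*

$$m(\theta)\le A\big(L(\theta)+b+X\big)\qquad\text{for all }\theta\in\Theta,$$

*where $A$ depends only on $\bar p$, $\pi_0$ and $\kappa$.*

**Proof.** Fix a point of $\mathcal N$. Theorem 3(a), Markov's inequality and $m\le\ell$ give $m\le A(\Gamma+X)$ except with probability $e^{-27X}$. Theorem 3(b) gives $d\le A(L+X)$ with the same failure probability, the bound being trivial when $d\le AX$.

By (9) and a union bound, the claim holds on $\mathcal N$ except with probability $2B^{-2}$. On the event of Lemma 3 it extends to $\Theta$, since $m(\theta)\le m(\theta')+6k$ and $L(\theta')\le2L(\theta)+2\rho^2$. ■

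## 4. Optimal Tuning via a Weighted $C_p$ Statistic

Given weights $w_i\ge0$, which may depend on the data but not on $\theta$, define

$$C_p^w(\theta)=\frac1\ell\|y-\hat y_\theta\|^2+\frac2\ell\sum_{i\in I_M(\theta)}w_i. \tag{10}$$

The statistic of Dinuzzo et al. (2007) corresponds to $w_i=\sigma^2$. Since $s$ is continuous in $\theta$, the criterion is lower semicontinuous and attains its minimum. Let $\hat\theta$ be any minimizer.

Put $D=v^Tu-\sum_{i\in I_M}w_i$, so that $\ell C_p^w=\|v\|^2+L-2D$. Suppose that $0<\delta\le1$ and $|D|\le\delta L/8+\mathcal E$ on $\Theta$. Comparing $\hat\theta$ with a minimizer of $L$ gives $(1-\delta/4)L(\hat\theta)\le(1+\delta/4)L^*+4\mathcal E$. Hence

$$|D|\le\frac\delta8L+\mathcal E\ \text{ on }\Theta\quad\Longrightarrow\quad L(\hat\theta)\le(1+\delta)L^*+6\mathcal E. \tag{11}$$

**Theorem 4** *Let $v\sim N(0,\sigma^2I)$, $w_i=\sigma^2$ and $0<\delta\le1$. For every $y^0$, each of the following bounds holds with probability at least $1-2\alpha$.*

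*(a) For every tuning family, with an absolute constant $A$,*

$$L(\hat\theta)\le(1+\delta)L^*+A\sigma^2\Big[\Big(\frac{\ell X^2}{\delta}\Big)^{1/3}+\frac X\delta\Big].$$

*(b) For a $(\kappa,b)$-regular family with $\varepsilon_\theta\le\bar\varepsilon$, with $A$ depending only on $\sigma$, $\bar\varepsilon$ and $\kappa$,*

$$L(\hat\theta)\le(1+\delta)L^*+A\Big(b+\frac X\delta\Big).$$

**Proof.** For (a), rescale so that $\sigma=1$, which leaves $X$ unchanged. Then $W=m\le\|v\|\sqrt L+|D|$. Put $\delta'=\delta/24$ and $\eta=\min\{\delta',(\delta'X/\ell)^{1/3}\}$. Theorem 2 gives, on $\Theta$,

$$|D|\le2\eta L+2\eta\|v\|\sqrt L+\frac{AX}\eta\le3\delta'L+\frac{\eta^2\|v\|^2}{\delta'}+\frac{AX}\eta .$$

With probability at least $1-\alpha$, one has $\|v\|^2\le A(\ell+X)$. The last two terms are then at most $A[(\ell X^2/\delta)^{1/3}+X/\delta]$, and (11) applies.

For (b), Theorem 2 and Corollary 1 give $|D|\le A\eta(L+b+X)+AX/\eta$. Take $\eta$ to be a small multiple of $\delta$ and use (11). ■

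For other noise laws, Theorem 2 indicates that $w_i$ should approximate $\tau(v_i)$. The Stein kernel may now be unbounded, and the effect of the tails is measured by

$$\bar\tau_\ell=\sup\{\tau(t):\Psi(t)>1/\ell\}.$$

In the next theorem $\ell\to\infty$, and the design, the family and $y^0$ may all vary with $\ell$.

**Theorem 5** *Assume that*

*(i) the errors have a common fixed density $p$ that is positive and Lipschitz on $\mathbb R$, with zero mean and finite variance,*

*(ii) $\tau(t)/(1+t^2)$ has finite limits as $t\to\pm\infty$,*

*(iii) the tuning families are $(\kappa,b_\ell)$-regular with $\varepsilon_\theta\le\bar\varepsilon$, where $k,\kappa,\bar\varepsilon$ are fixed and $\Lambda\le\ell^{O(1)}$,*

*(iv) $\max_i|w_i-\tau(v_i)|/(1+v_i^2)\to0$ in probability.*

*Then, for each $\delta\in(0,1]$, there is a constant $A$ such that, with probability tending to one,*

$$L(\hat\theta)\le(1+\delta)L^*+A\big(b_\ell+\bar\tau_\ell\log\ell\big). \tag{12}$$

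*In particular, if $L^*/(b_\ell+\bar\tau_\ell\log\ell)\to\infty$ in probability, then $L(\hat\theta)/L^*\to1$ in probability.*

**Proof.** The noise is first truncated in a way that preserves its mean. The function $\Psi$ is positive, increases on $(-\infty,0]$, decreases on $[0,\infty)$ and vanishes at infinity. For small $a>0$, the set $\{\Psi>a\}$ is therefore an interval $(t_-,t_+)$ whose endpoints diverge as $a\to0$. Markov's inequality on each tail gives

$$P(\Psi(v_i)\le a)\le\frac a{|t_-|}+\frac a{t_+}=o(a).$$

By a union bound,

$$\ell\min_i\Psi(v_i)\to\infty\quad\text{in probability.} \tag{13}$$

Let $U=\{\Psi>1/\ell\}$. By (13), all the errors lie in $U$ with probability tending to one. Conditionally on this event they are independent, with density at most $2\sup p$ for large $\ell$. They still have zero mean, because $\Psi$ takes the same value at both ends of $U$. Their Stein kernel is

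$$\tau_U=\frac{\Psi-1/\ell}{p}=\Big(1-\frac1{\ell\Psi}\Big)\tau\le\bar\tau_\ell .$$

Apply Theorem 2 to the conditional law with $\alpha=1/\ell$, and write $W_U=\sum_{i\in I_M}\tau_U(v_i)$. For fixed $\eta$, with probability tending to one,

$$|v^Tu-W_U|\le\eta(L+W_U)+\frac{A\bar\tau_\ell\log\ell}{\eta}\qquad\text{on }\Theta. \tag{14}$$

On $I_M$ one has $|v_i|\le|u_i|+\bar\varepsilon$. Corollary 1, applied to the original law, therefore shows that with probability tending to one

$$Y:=\sum_{i\in I_M}(1+v_i^2)\le(1+2\bar\varepsilon^2)m+2L\le A(L+b_\ell+\log\ell)\qquad\text{on }\Theta. \tag{15}$$

By (ii), $W_U\le AY$. By (ii), (iv) and (13), $|W_U-\sum_{i\in I_M}w_i|\le o_P(1)\,Y$, where the $o_P(1)$ factor does not depend on $\theta$. Combining these bounds with (14) and (15) gives

$$|D|\le\big(A\eta+o_P(1)\big)(L+b_\ell+\log\ell)+\frac{A\bar\tau_\ell\log\ell}\eta\qquad\text{on }\Theta,$$

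with $A$ independent of $\eta$. Choose $\eta$ so that $A\eta\le\delta/16$, note that $\bar\tau_\ell\ge\tau(0)>0$, and apply (11). The last assertion follows because $\delta$ is arbitrary. ■

It remains to construct weights that satisfy (iv) without knowing $p$. As with the usual estimate of $\sigma^2$, they are computed once, from the residuals $\tilde v=y-\tilde y$ of a pilot fit $\tilde y$. No sample splitting is needed. Put $h=1/\log\ell$ and

$$\hat p(t)=\frac{\#\{j:t<\tilde v_j\le t+h^2\}}{\ell h^2},\qquad \hat\Psi(t)=\frac1\ell\sum_{j:\,\tilde v_j>t}\tilde v_j .$$

Let $\mathcal J$ be the closure of the connected component of $0$ in $\{\hat p\ge h\}$, and let $t_i$ be the point of $\mathcal J$ nearest to $\tilde v_i$. Define

$$w_i=\frac{\hat\Psi(t_i)_+}{\hat p(t_i)}\cdot\frac{1+\tilde v_i^2}{1+t_i^2}, \tag{16}$$

with $w_i=0$ whenever the expression is undefined.

**Proposition 1** *Assume (i) and (ii) of Theorem 5, and let $\|\tilde y-y^0\|_\infty=o_P(\log^{-3}\ell)$. Then the weights (16) satisfy (iv).*

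**Proof.** Let $F$ be the distribution function of the noise. Let $F_\ell$ and $\tilde F$ be the empirical distribution functions of $v$ and $\tilde v$. Then $\|F_\ell-F\|_\infty=O_P(\ell^{-1/2})$ and, since $p$ is bounded, $\|\tilde F-F\|_\infty=o_P(h^3)$. Since $p$ is Lipschitz, $\|\hat p-p\|_\infty=o_P(h)$.

Consequently the endpoints of $\mathcal J$ tend to $\pm\infty$ in probability. With probability tending to one, $p$ and $\hat p$ are at least $h/2$ on $\mathcal J$, which forces $\mathcal J\subset[-2/h,2/h]$.

Write

$$\hat\Psi(t)=\frac1\ell\sum_j(\tilde v_j-t)_++t\big(1-\tilde F(t)\big),$$

and decompose $\Psi$ in the same way. On $\mathcal J$, the second terms differ by $o_P(h^2)$. In the first term, replacing $\tilde v$ by $v$ costs $o_P(h^3)$. The remaining difference $\ell^{-1}\sum_j(v_j-t)_+-E(v_1-t)_+$ is $O_P(\ell^{-1/2})$ at $t=0$ and has derivative $F_\ell-F$. Hence $\sup_{\mathcal J}|\hat\Psi-\Psi|=o_P(h)$.

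By (ii), the function $\tau^\circ(t)=\tau(t)/(1+t^2)$ is bounded and uniformly continuous. The inequality

$$\Big|\frac{\hat\Psi_+}{\hat p}-\tau\Big|\le\frac{|\hat\Psi-\Psi|+\tau|\hat p-p|}{\hat p}$$

therefore gives $w_i/(1+\tilde v_i^2)=\tau^\circ(t_i)+o_P(1)$, uniformly in $i$. Since $\tau^\circ$ has limits at $\pm\infty$ and the endpoints of $\mathcal J$ diverge, $\tau^\circ(t_i)=\tau^\circ(v_i)+o_P(1)$ uniformly. Finally, $(1+\tilde v_i^2)/(1+v_i^2)\to1$ uniformly in probability. ■

**Remark 3** *A crude pilot is enough. Suppose that $f^0$ is Hölder continuous of any order. Suppose also that the inputs can be split into groups of at least $\ell^{2/3}$ points, each of diameter $O(\ell^{-c})$, as is the case for evenly spread points in a cube. Then the group means satisfy the hypothesis of Proposition 1, by Chebyshev's inequality and a union bound over at most $\ell^{1/3}$ groups. The tuning rule given by (10) and (16) then contains no unknown quantity.*

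## 5. Examples

The examples in this section are analytic. The first two use $y^0=0$ and $\mathbf K=I$, which is the Gram matrix of a sufficiently narrow compactly supported kernel with unit diagonal. In this case

$$\hat y_i=\mathrm{sign}(v_i)\min\{C,(|v_i|-\varepsilon)_+\},\qquad I_M=\{i:\varepsilon<|v_i|<\varepsilon+C\}. \tag{17}$$

### 5.1 Sharpness of the Cube Root

**Proposition 2** *Let $v\sim N(0,I)$, $w_i=1$, $\varepsilon=0$ and $C\in\{\ell^{-2},\ell^{-1/3}\}$. Then $L^*\le\ell^{-3}$, but $\liminf_\ell P\big(L(\hat\theta)\ge\ell^{1/3}/2\big)>0$.*

**Proof.** By (17), $\ell C_p^w-\|v\|^2$ is a sum of independent copies of $\hat y_1^2-2v_1\hat y_1+2\cdot\mathbf 1\{|v_1|<C\}$. For $C=\ell^{-2}$ the sum is $o_P(1)$ and the loss is at most $\ell^{-3}$.

For $C=\ell^{-1/3}$, each term has mean $E\hat y_1^2\le C^2$ by Stein's formula. Its variance is asymptotic to $8C/\sqrt{2\pi}$ and its third absolute moment is $O(C)$. The sum thus has mean at most $\ell^{1/3}$ and standard deviation of order $\ell^{1/3}$, and it is asymptotically normal by Lyapunov's theorem. It falls below $-1$ with probability bounded away from zero. Hence $C=\ell^{-1/3}$ is selected with such a probability, and its loss is $(1+o_P(1))\ell^{1/3}$. ■

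### 5.2 Failure of the Unweighted Criteria

**Proposition 3** *Let the errors have a common continuous symmetric density $p$ that is not Gaussian and has variance $\sigma^2<\infty$. There are $C_0,c>0$ and $\varepsilon_0\ge0$ with the following property. Let $y^0=0$, and let the family contain $(C_0I,\varepsilon_0)$. Let $\hat\theta$ minimize either the $C_p$ statistic with $w_i=\sigma^2$ or the score $GCV=\ell\|r\|^2/(\ell-m)^2$, taken as $+\infty$ when $m=\ell$. Then $P(L(\hat\theta)\ge c\ell)\to1$.*

**Proof.** The function $\Psi-\sigma^2p$ is continuous and even, and its integral is zero. It does not vanish identically, since otherwise $\sigma^2p'(t)=-tp(t)$ and $p$ would be Gaussian. Hence $\Psi(\varepsilon_0)>\sigma^2p(\varepsilon_0)$ for some $\varepsilon_0\ge0$. By (17), as $C\to0$,

$$E[r_i^2]=\sigma^2-4C\Psi(\varepsilon_0)+o(C),\qquad P(i\in I_M)=2Cp(\varepsilon_0)+o(C).$$

By the law of large numbers, each criterion converges at $(CI,\varepsilon_0)$ to a limit of the form

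$$\sigma^2-4C\big(\Psi(\varepsilon_0)-\sigma^2p(\varepsilon_0)\big)+o(C).$$

Fix $C_0$ so that both limits are below some $\sigma_1^2<\sigma^2$. Both criteria dominate $\|r\|^2/\ell$, so $\|r(\hat\theta)\|\le\sigma_1\sqrt\ell$ with probability tending to one. The claim follows from $\sqrt{L(\hat\theta)}\ge\|v\|-\|r(\hat\theta)\|$. ■

The two-point family $\{(C_0I,\varepsilon_0),(\ell^{-1}I,\varepsilon_0)\}$ has $L^*\le1/\ell$, and it is regular with constant $\kappa$ and $b=1$. The failure therefore occurs within the scope of Theorem 5. Under Laplace noise, for instance, the unweighted criteria incur a loss of order $\ell$ on this family, while the weighted criterion incurs $O_P(\log^2\ell)$.

### 5.3 Common Noise Laws

The following laws satisfy (i) and (ii) of Theorem 5.

| Noise law | Variance | $\tau(t)$ | $\bar\tau_\ell$ |
|---|---|---|---|
| $N(0,\sigma^2)$ | $\sigma^2$ | $\sigma^2$ | $\sigma^2$ |
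| $0.9\,N(0,1)+0.1\,N(0,100)$ | $10.9$ | $190/91$ at $t=0$, at most $100$ | $O(1)$ |
| Laplace, $p(t)=e^{-\lvert t\rvert}/2$ | $2$ | $1+\lvert t\rvert$ | $O(\log\ell)$ |
| Student, $\nu>2$ degrees of freedom | $\nu/(\nu-2)$ | $(\nu+t^2)/(\nu-1)$ | $O(\ell^{2/(\nu-1)})$ |

The table shows why the variance is the wrong weight. It is the average of $\tau(v_i)$ over typical observations, but a marginal vector satisfies $v_i=u_i\pm\varepsilon$. Wherever the fit is accurate, its weight is therefore close to $\tau(\pm\varepsilon)$. For the contaminated Gaussian law and a narrow tube, the variance is about five times too large.

## 6. Concluding Remarks

The triangular sensitivity matrix of SVR yields an exact exponential identity for the optimism, under Gaussian and non-Gaussian noise. Combined with a comparison between degrees of freedom and loss, it shows that the marginal support vectors carry enough information to tune SVR optimally. They should be counted with equal weights under Gaussian noise, and with Stein kernel weights otherwise.

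The results concern the in-sample loss of SVR without offset, which is the setting of Dinuzzo et al. (2007). The logarithmic factors have not been optimized. For polynomial tails the remainder in (12) is a power of $\ell$, and it remains open whether a robust replacement for the squared residuals in (10) would remove it.

## Appendix A.

This appendix proves Theorem 3(b). The idea of locating an estimator through the maximum of its objective over balls is taken from Chatterjee (2014).

The following consequence of the convex distance inequality of Talagrand (1995) is used; see Ledoux (2001, Chapter 4). Let $v$ have independent coordinates. Suppose that for each $v$ there is a vector $a(v)$ with $\|a(v)\|\le S$ such that

$$Z(v)\le Z(v')+\sum_{i:\,v_i\ne v_i'}|a_i(v)|\qquad\text{for all }v'.$$

Then $P(|Z-\mathrm{med}\,Z|\ge t)\le4e^{-t^2/(4S^2)}$ for all $t\ge0$.

Write $V=V_\varepsilon$ and $d=d(G)$. Define

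$$\Phi(g)=\sum_i\big(V(v_i)-V(v_i-g_i)\big)-\tfrac12(y^0+g)^TG^{-1}(y^0+g),\qquad Z(R)=\max_{\|g\|\le R}\Phi(g),$$

and let $g^R$ be the maximizer. By (1), the unconstrained maximizer of $\Phi$ is $u$. Hence $Z$ is concave and nondecreasing, and it is constant for $R\ge\sqrt L$. The aim is to show that $Z$ is still increasing at radii of order $\sqrt d$.

Let $\chi_i=\mathrm{sign}(v_i)\mathbf 1\{|v_i|>\varepsilon\}$, $\xi=\chi-E\chi$ and $\omega=H^2\xi$. Since $2\pi_0\le\mathrm{Var}(\chi_i)\le1$ and $G^{-1}H^2=(I+G)^{-1}H$,

$$E\omega=0,\qquad E[\chi^T\omega]\ge2\pi_0d,\qquad E\|\omega\|^2\le d,\qquad E\|G^{-1}\omega\|^2\le d. \tag{18}$$

*Step 1: residuals that reach or cross the tube boundary.* Fix $R>0$, and let $\Omega_i$ be the event $\partial V(v_i-g_i^R)\ne\{\chi_i\}$. The claim is that

$$E\sum_i|\omega_i|\mathbf 1_{\Omega_i}\le AR\sqrt d. \tag{19}$$

Fix the errors $v_{-i}$ other than $v_i$, and write $g_i^R=g(v_i)$. Optimizing out the other coordinates shows that $g(v_i)$ minimizes $V(v_i-g)+q(g)$ on $[-R,R]$, where $q$ is strictly convex and does not depend on $v_i$. So some $\varsigma$ belongs to both $\partial V(v_i-g)$ and $\partial q(g)$.

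For two values of $v_i$, one has $\Delta\varsigma\,\Delta(v_i-g)\ge0$, and $\Delta\varsigma\,\Delta g>0$ unless $\Delta g=0$. Thus $\Delta g$ and $\Delta(v_i-g)$ cannot have opposite signs. It follows that $g(v_i)$ and $v_i-g(v_i)$ are both nondecreasing.

Let $\gamma_i=\max\{g(\varepsilon+1),-g(-\varepsilon-1)\}$. This is the maximum of $|g|$ on $[-\varepsilon-1,\varepsilon+1]$, and it depends only on $v_{-i}$. Monotonicity of $g$ gives $E[(g^R_i)^2\mid v_{-i}]\ge\pi_0\gamma_i^2$, so that $E\sum_i\gamma_i^2\le R^2/\pi_0$.

Suppose that $\gamma_i<1$. Monotonicity of $v_i-g(v_i)$ rules out $\Omega_i$ when $|v_i|\ge\varepsilon+1$. For the remaining values, $\Omega_i$ requires that $\varepsilon$ or $-\varepsilon$ lie between $v_i$ and $v_i-g(v_i)$, and hence that $\big||v_i|-\varepsilon\big|\le\gamma_i$. Therefore, whatever the value of $\gamma_i$,

$$P(\Omega_i\mid v_{-i})\le\max(1,4\bar p)\,\gamma_i .$$

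Finally, $|\omega_i|\le\bar\omega_i:=|\omega_i-(H^2)_{ii}\xi_i|+2(H^2)_{ii}$. The variable $\bar\omega_i$ depends only on $v_{-i}$, and $E\sum_i\bar\omega_i^2\le9d$. Conditioning on $v_{-i}$ and applying the Cauchy–Schwarz inequality gives (19).

*Step 2: growth of $Z$.* For $t>0$ one has $\Phi(g^R+t\omega)\le Z(R+t\|\omega\|)$. Taking right derivatives at $t=0$ gives

$$\|\omega\|Z'(R)\ge\chi^T\omega-2\sum_i|\omega_i|\mathbf 1_{\Omega_i}-\omega^TG^{-1}y^0-R\|G^{-1}\omega\| .$$

By (18) and (19), $E[\|\omega\|Z'(R)]\ge2\pi_0d-A_1R\sqrt d$, where $A_1$ depends only on $\bar p$ and $\pi_0$.

Put $R_0=\pi_0\sqrt d/(2A_1)$ and $\Xi=Z(2R_0)-Z(R_0)$. Integration over $[R_0,2R_0]$ yields $E[\|\omega\|\,\Xi]\ge\pi_0dR_0$. By (18) and the Cauchy–Schwarz inequality,

$$(E\,\Xi^2)^{1/2}\ge\pi_0\sqrt d\,R_0. \tag{20}$$

*Step 3: concentration.* Since $|V(v_i)-V(v_i-g_i)|\le|g_i|$, the variable $Z(R)$ satisfies Talagrand's condition with $a(v)=2g^R$ and $S=2R$. Let $\mu$ be the difference between medians of $Z(2R_0)$ and $Z(R_0)$. Then

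$$P(|\Xi-\mu|\ge3tR_0)\le8e^{-t^2/16},\qquad t\ge0. \tag{21}$$

In particular, $E(\Xi-\mu)^2\le AR_0^2$. By (20), $|\mu|\ge\pi_0\sqrt d\,R_0/2$ as soon as $d$ exceeds a constant depending on $\pi_0$.

If $L\le R_0^2$, then $\Xi=0$. Taking $t=\pi_0\sqrt d/6$ in (21) therefore gives

$$P(L\le R_0^2)\le8e^{-\pi_0^2d/576}.$$

Since $R_0^2$ is a constant multiple of $d$, this is the required bound. For smaller $d$, the bound holds after enlarging $A$. ■
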